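# How Many Bins Does Flexible Routing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible router sorts queries into bins once, and only later learns the loss and penalties under which it must predict, route or abstain. Peale et al. (2026) show how to act well on a given set of bins. We ask how many bins are needed to keep the regret below $\epsilon$. For $d+1$ labels, a calibrated weak model and a menu of $k$ bounded proper losses, we prove that the logarithm of the worst-case number of bins is
$$\Theta_d\Big(k\log\big(1+\epsilon^{-2d/(d+3)}/k\big)\Big).$$
Serving all proper losses therefore takes $\exp\Theta_d(\epsilon^{-2d/(d+3)})$ bins, even with unlimited calibration data. If the oracle may also change, $d+3$ becomes $d+2$. If there are at least three labels and the weak model is neither calibrated nor re-calibrated, no finite bound exists.

## 1 Introduction

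A routing system decides, for each query, whether to trust a cheap model, pay for an oracle, or decline to answer. The right decision depends on a loss function and on prices, and both may change after deployment. Peale et al. (2026) propose a router that survives such changes. It partitions the inputs into bins and stores, for each bin, the mixture of true label distributions found there. When a loss and prices arrive, it reads the best action for each bin off the stored mixture.

Their regret guarantee assumes that the bins are exactly the level sets of the weak model. A model with continuous outputs has too many level sets, so in practice they are merged. For a single task, merging is free: three bins suffice, one per action. A flexible router has to merge before it knows the task. *How many bins must it keep?*

**Our contribution.** We answer this question for each kind of flexibility that their framework offers. Let $d+1$ be the number of labels, $\alpha$ the routing penalty and $\beta$ the abstention penalty.

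| Left open when the bins are fixed | Bins needed for regret $\epsilon$ |
|---|---|
| Nothing | at most $3$ |
| $\alpha$, with no abstention | $\Theta(\epsilon^{-1/2})$ |
| $\alpha$ and $\beta$ | $\Theta(\epsilon^{-1})$ |
| $\alpha,\beta$ and one of $k$ losses | $\exp\Theta\big(k\log(1+\epsilon^{-2d/(d+3)}/k)\big)$ |
| $\alpha,\beta$ and any bounded proper loss | $\exp\Theta(\epsilon^{-2d/(d+3)})$ |
| These, and any Lipschitz Bayes-dependent oracle | $\exp\Theta(\epsilon^{-2d/(d+2)})$ |

The results have three consequences.

- **Loss flexibility is exponentially expensive.** With the best $m$ bins, the worst-case regret decays as $(\log m)^{-2}$ for two labels, $(\log m)^{-5/4}$ for three and $(\log m)^{-2/3}$ for ten.
- **The price saturates.** All proper losses together cost no more, up to a constant in the exponent, than about $\epsilon^{-2d/(d+3)}$ decision problems with two actions each.
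- **Re-calibration matters.** The table is for calibrated weak models. Its exponential upper bounds extend to every weak model under the optional re-calibration step of Peale et al. Without that step, and with at least three labels, the worst-case regret is bounded below by a constant for every number of bins.

**Techniques.** The main difficulty is that multiclass proper losses form a very large family whose entropies can have kinks anywhere. We cut the simplex into cells adapted to one reference loss, and bound the resulting squared error for any other loss by an *affine* function of that loss. Online linear optimization then finds a short list of references that serves every loss. The lower bound hides many independent parameters in second differences of the mixture, and converts the variance remaining inside the bins into routing regret.

## 2 Related Work

**Flexible routing.** We use the framework of Peale et al. (2026), which rests on higher-order calibration (Ahdritz et al., 2025). Their Appendix D bounds the regret of a given bin for one loss without abstention. It does not bound the number of bins. Combining their Wasserstein argument with a net of the space of mixtures gives $\exp O(\epsilon^{-d}\log(1/\epsilon))$ bins. We know of no earlier lower bound.

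**Omniprediction and distributed estimation.** Omnipredictors (Gopalan et al., 2022) also commit to a summary before the loss is known. For prediction alone, rounding a calibrated forecast to $O(\epsilon^{-d})$ values suffices. Routing depends on a whole mixture, and this causes the exponential growth. Gopalan et al. (2024) summarize a distribution on $[0,1]$ for all convex Lipschitz losses. Gopalan et al. (2025) study the communication needed to estimate expectations more generally.

**Hinge functions and zonoids.** The closest technical results concern averages of hinge functions $(\langle\theta,p\rangle-\zeta)_+$, for which the exponent $2d/(d+3)$ is known (Bourgain et al., 1989; Matoušek, 1996). Li et al. (2023) show that sketching such averages needs $\Omega(\epsilon^{-2d/(d+3)})$ bits, and match this up to polylogarithmic factors. Siegel and Xu (2024) find their exact order of metric entropy in $L^2$ of Lebesgue measure.

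Hinges are, up to affine terms and scaling, the entropies of two-action problems. They generate all entropies for two labels, but not for three or more. Our upper bound reaches the same exponent for every proper loss, with no logarithmic factor. Our lower bound concerns regret, and so applies to routers that never produce an accurate estimate.

**Borrowed tools.** The multiscale rounding follows entropy bounds for convex hulls (Ball and Pajor, 1990; Siegel and Xu, 2024). The cells use the parametrization of Minty (1962), much as Dudley (1974) approximates convex bodies. Averaging over references is in the spirit of the reweighting of Chazelle and Welzl (1989). The Fourier estimate is a Euclidean form of the harmonic analysis of Bourgain et al. (1989). The single-loss rates use standard quantization arguments (Gray and Neuhoff, 1998). Discontinuous proper losses, which drive Proposition 5.1(a), also obstruct multiclass omniprediction (arXiv:2612.32399).

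## 3 Problem Formulation

### 3.1 The Routing Framework

There are $K=d+1\ge2$ labels, and $\Delta\subset\mathbb R^K$ is the probability simplex. We write $|\cdot|$ for the Euclidean norm and $\pi(c)=\int c\,d\pi$. The constants in $\lesssim,\gtrsim,\asymp,O,\Theta$, and the positive constants $C,\gamma$, depend only on $K$. All functions are Borel.

A *loss* is a map $\ell:\Delta\to[0,1]^K$, with expectation $L(p,q)=\langle p,\ell(q)\rangle$. All losses are *proper*, meaning $L(p,p)\le L(p,q)$. The irreducible and reducible parts are
$$H(p)=L(p,p),\qquad D_\ell(p,q)=L(p,q)-H(p)\ge0 .$$

An *instance* consists of a random input $x$, its true label distribution $f^*(x)$, a weak model $f(x)$, and a *signal* $z=z(x)$ that determines $f(x)$. The signal is what the router sees. Taking $z=f(x)$ gives the prediction-only setting of Peale et al., and richer signals allow feature-based binning. Let $\pi_z$ be the law of $f^*(x)$ given $z$, with mean $\mu_z$. The instance is *calibrated* if $f(x)=\mu_z$.

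A *task* consists of a loss and an oracle that reports $g(f^*(x))$ for some $g:\Delta\to\Delta$. The oracle's cost is $c(p)=L(p,g(p))$. We consider two kinds of task and attach a number $\kappa$ to each.

- **Bayes tasks** ($\kappa=3$): the oracle reports $f^*(x)$, so $c=H$.
- **Lipschitz tasks** ($\kappa=2$): $c$ is $1$-Lipschitz in the $\ell_1$ norm, as for the Bayes-dependent oracles in Appendix C.2 of Peale et al.

Given $z$, the weak model and the oracle have expected losses
$$\mathrm{WL}=L(\mu_z,f(x)),\qquad \mathrm{OL}=\pi_z(c).$$
Put $\mathrm{RL}=\mathrm{WL}-\mathrm{OL}$. For penalties $\alpha,\beta\ge0$, predicting costs $\mathrm{WL}$, routing costs $\mathrm{OL}+\alpha$, and abstaining costs $\beta$. Setting $\beta=1$ makes abstention irrelevant.

### 3.2 The Regret of a Partition

A *partition* is a function $b$ of $z$ with finitely many values, called bins. Its regret for a task and penalties is
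$$\mathrm{Reg}(b)=\mathbb E\min\big\{\mathbb E[\mathrm{WL}\mid b],\ \mathbb E[\mathrm{OL}\mid b]+\alpha,\ \beta\big\}-\mathbb E\min\{\mathrm{WL},\ \mathrm{OL}+\alpha,\ \beta\}.$$
This compares the best router that is constant on bins with the best router that sees $z$. It is the regret that remains when every bin is perfectly higher-order calibrated.

**Definition 3.1 (Bin Complexity).** Fix a kind of task. Let $M_k(\epsilon)$ be the least $m$ with the following property. For every calibrated instance and every menu of at most $k$ tasks of that kind, some partition with at most $m$ bins has regret at most $\epsilon$ for all tasks on the menu and all $\alpha,\beta\ge0$. For $k=\infty$, the menu contains every task of that kind.

The partition may depend on the instance and on the menu. Lower bounds on $M_k$ therefore apply to every method of choosing bins.

## 4 The Price of Flexibility

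### 4.1 Changing the Penalties Is Cheap

For a fixed loss, only the two numbers $\mathrm{WL}$ and $\mathrm{OL}$ matter, and a bin incurs regret only if a decision boundary crosses it.

**Proposition 4.1 (One Loss).** For Bayes tasks, $M_1(\epsilon)=\Theta(1/\epsilon)$. Without abstention, the corresponding number is $\Theta(\epsilon^{-1/2})$.

The proof is in Appendix D.

### 4.2 Main Result: The Number of Bins for Every Menu Size

**Theorem 4.2 (Bin Complexity of Flexible Routing).** Fix either kind of task and let $N=\epsilon^{-2d/(d+\kappa)}$. There is $\epsilon_0=\epsilon_0(K)>0$ such that for all $\epsilon\le\epsilon_0$ and $1\le k\le\infty$,
$$\ln M_k(\epsilon)\asymp k\ln(1+N/k),$$
where the right side means $N$ when $k=\infty$.

The lower bounds hold with $z=f(x)$, and also for randomized partitions. For Bayes tasks they use only two-action decision problems. For Lipschitz tasks they use only the Brier loss.

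Appendix B proves the upper bounds and Appendix C the lower bounds. The upper bounds rest on the following statement, which does not assume calibration.

**Lemma 4.3 (One Partition Estimates Every Oracle Loss).** For every instance and every $n\ge1$, there is a partition with at most $e^{Cn}$ bins with the following property. For every task of either kind, some function $\widehat{\mathrm{OL}}$ that is constant on bins satisfies
$$\mathbb E(\mathrm{OL}-\widehat{\mathrm{OL}})^2\lesssim n^{-1-\kappa/d}.$$

## 5 Constructing the Partition

### 5.1 A Randomized Encoder

Let $n=2^{Jd}$ for an integer $J\ge1$, and let $G=\{p\in\Delta:n^2p\in\mathbb Z^K\}$. Let $\mathcal K$ be the polytope of proper losses on $G$. That is, it consists of the maps $\ell:G\to[0,1]^K$ with
$$D_\ell(p,q)=\langle p,\ell(q)-\ell(p)\rangle\ge0\qquad(p,q\in G).$$
Given a *reference loss* $\lambda\in\mathcal K$, we encode a mixture $\pi$ on $G$ as follows.

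1. **Cut.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\cong\mathbb R^d$, and put $\Phi(p)=\Pi(p-\lambda(p))$. Its image lies in a half-open cube of side $3\sqrt K$. The *cells of level $j$* are the nonempty preimages in $G$ of the $2^{jd}$ dyadic subcubes. Stop at the first level $j^*$ at which all cells are singletons.

2. **Interpolate.** In each cell $Q$, choose the vertices $V_Q\subseteq Q$ of a simplex of largest volume in the affine hull of $Q$. Let $w_{Q,v}(p)$, for $v\in V_Q$, be the barycentric coordinates. For each index $I=(j,Q,v)$ with $Q$ of level $j$, put
$$a_I=\sum_{p\in Q}\pi(\{p\})\,w_{Q,v}(p).$$

3. **Round.** Let $h_j=3^{j-J}/n$. Round each $a_I/h_j$ to an adjacent integer $\nu_I$, independently and without bias.

4. **Check.** Repeat Step 3 until $W:=\sum_{I:\,j>J}(j-J)|\nu_I|$ is at most $2Kn$.

The reference is drawn from a list of $n^{O(1)}$ losses, constructed in Appendix B.3. The code for $\pi$ consists of the reference and the integers $\nu_I$. The list depends on the instance only through the pooled mixture over all signals. Appendix B.2 removes the randomness.

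### 5.2 The Role of Re-Calibration

The guarantee of Peale et al. does not require the weak model to be calibrated, and they treat replacing it by the bin centroid $\mathbb E[f^*(x)\mid b]$ as optional. Once level sets are merged, this step can be essential.

**Proposition 5.1 (Miscalibrated Weak Models).**

(a) Let $K\ge3$. For every $m$ there is an instance with $z=f(x)$ and constant $f^*$ on which every partition with $m$ bins has regret at least $1/(64K)$ for some Bayes task and penalties.

(b) If the binned router uses the bin centroid whenever it predicts, then the upper bounds of Theorem 4.2 hold for every weak model.

The proof is in Appendix D.

## 6 Conclusions

Bins can absorb changing prices at polynomial cost, while changing losses or oracles requires exponentially many. Theorem 4.2 gives the trade-off for every menu size, up to constants in the exponent. These are worst-case results for a fixed number of labels. We have not determined how the constants depend on $K$, or which natural assumptions on the mixtures would make polynomially many bins sufficient.

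## A Useful Facts

The entropy $H$ is a minimum of linear functions with coefficients in $[0,1]$. It is therefore concave, and $\frac12$-Lipschitz on $\Delta$ in the $\ell_1$ norm. Properness also gives
$$0\le D_\ell(p,q)\le D_\ell(p,q)+D_\ell(q,p)=\langle p-q,\ell(q)-\ell(p)\rangle\le\sqrt K\,|p-q|.\tag{A.1}$$
The number of vectors in $\mathbb Z^k$ with $\ell_1$ norm at most $s$ is at most
$$2^k\binom{k+\lfloor s\rfloor}{k}\le\big(2e(1+s/k)\big)^k.\tag{A.2}$$

**Lemma A.1.** If $\widehat{\mathrm{WL}}$ and $\widehat{\mathrm{OL}}$ are constant on bins, then for all penalties
$$\mathrm{Reg}(b)\le\mathbb E|\mathrm{WL}-\widehat{\mathrm{WL}}|+\mathbb E|\mathrm{OL}-\widehat{\mathrm{OL}}|.$$

*Proof.* Take the action with the smallest estimated cost. If it differs from the optimal action at $z$, its excess cost is at most the sum of the estimation errors of these two actions. ∎

**Lemma A.2.** Let $Z$ be uniform on a bounded set of volume $V$ in $\mathbb R^n$, and let $b$ be any random variable with at most $m$ values. Then
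$$\mathbb E\big|Z-\mathbb E[Z\mid b]\big|^2\ge\tfrac n{18}(V/m)^{2/n}.$$

*Proof.* The differential entropy of $Z$ given $b$ is at least $\ln V-\ln m$. It is at most the entropy of $Z-\mathbb E[Z\mid b]$. Since Gaussians maximize entropy, the latter is at most $\frac n2\ln\big(\frac{18}n\mathbb E|Z-\mathbb E[Z\mid b]|^2\big)$. ∎

## B Proof of the Upper Bounds

We first derive the upper bounds from Lemma 4.3. We then reduce that lemma to a guarantee for the encoder, and finally prove the guarantee.

### B.1 From Estimates to Regret

The function $k\ln(1+N/k)$ increases with $k$. It is therefore at least $\ln(1+N)\gtrsim\ln(1/\epsilon)$, and it is $\asymp N$ when $k\ge N$. Rescaling $\epsilon$ by a constant changes it by a constant factor, so it suffices to achieve regret $O(\epsilon)$.

Divide $\Delta$ into $O(\epsilon^{-d})$ sets of $\ell_1$ diameter at most $\epsilon$, and refine each partition below according to the set containing $f(x)$. Calibration gives $\mathrm{WL}=H(f(x))$, so the bin then determines $\mathrm{WL}$ to within $\epsilon$ for every loss. By Lemma A.1, it remains to estimate $\mathrm{OL}$.

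If $k\ge N$, apply Lemma 4.3 with $n=\lceil N\rceil$.

If $k<N$, apply it with $n=k$. Each task has root mean squared error at most $R\epsilon$, where $R=C(N/k)^{(d+\kappa)/(2d)}\ge1$. Let $u(z)\in\mathbb R^k$ list the errors $\mathrm{OL}-\widehat{\mathrm{OL}}$ for the tasks on the menu. Split every bin as follows.

- Signals with $|u|>\sqrt k\,R^2\epsilon$ form one class and keep their estimates. By Markov's inequality, their total probability is at most $R^{-2}$.
- The other signals are classified by the rounding of $u$ to $\epsilon\mathbb Z^k$, which is added to their estimates.

By Cauchy–Schwarz, each task now has mean absolute error at most $\epsilon+R\epsilon\cdot R^{-1}=2\epsilon$. By (A.2), each bin splits into at most $1+(2e(2+R^2))^k$ classes. The logarithm of the number of bins is thus
$$O\big(\ln(1/\epsilon)+k+k\ln R\big)=O\big(k\ln(1+N/k)\big).\qquad∎$$

### B.2 Proof of Lemma 4.3

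**Lemma B.1 (Encoder Guarantee).** Let $n=2^{Jd}$ and let $\pi$ be a random probability measure on $G$. There is a randomized map $\pi\mapsto\hat\pi$ into a fixed set of at most $e^{Cn}$ signed measures on $G$ such that every task satisfies
$$\mathbb E(\hat\pi(c)-\pi(c))^2\lesssim n^{-1-\kappa/d}.$$

*Proof of Lemma 4.3.* Increasing $n$ by a constant factor, assume $n=2^{Jd}$ with $J\ge1$. Put $\tau=n^{-2}$, so that $\tau^2\le n^{-1-\kappa/d}$.

Move each point of $\Delta$ to a nearest point of $G$, and round the resulting probability vector to a finite $\tau$-net in the $\ell_1$ norm. This replaces $\pi_z$ by a *type* $\rho_z$ from a finite set, with $|\rho_z(c)-\pi_z(c)|\lesssim\tau$ for every task. Let $\omega_\rho$ be the probability of type $\rho$. Apply Lemma B.1 to the random measure $\rho_z$.

For each kind of task, choose at most $\tau^{-|G|}$ tasks of that kind whose costs approximate all the others to within $\tau$ on $G$. Let $\mathcal N$ be the union of the two sets, and put $\eta=\tau^4/\ln(2|\mathcal N|)$.

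Give each type with $\omega_\rho>\eta$ its own bin. This uses at most $1/\eta=n^{O(1)}$ bins. Run the encoder once on each remaining type, independently, and bin these types by the output $\hat\rho$. For a task in $\mathcal N$, let
$$X_c=\sum_{\rho:\ \omega_\rho\le\eta}\omega_\rho\min\{1,(\hat\rho(c)-\rho(c))^2\}.$$
Then $\mathbb EX_c\lesssim n^{-1-\kappa/d}$. The squared weights in this sum add up to at most $\eta$, so Hoeffding's inequality gives
$$\Pr[X_c>\mathbb EX_c+\tau^2]\le e^{-2\tau^4/\eta}=(2|\mathcal N|)^{-2}.$$
Fix an outcome in which none of these events occurs.

Given any task, let $c'$ be the cost of its neighbor in $\mathcal N$. Estimate $\mathrm{OL}$ by $\rho(c)$ on the bins reserved for a single type, and by $\hat\rho(c')$ clipped to $[0,1]$ on the others. The mean squared error is $O(X_{c'}+\tau^2)$, as required. ∎

### B.3 Proof of Lemma B.1

We first analyze Steps 1–3 of Section 5.1 for a fixed reference $\lambda$.

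**The cells.** Expanding the square and using (A.1),
$$|\Phi(p)-\Phi(q)|^2\ge|p-q|^2+2\langle p-q,\lambda(q)-\lambda(p)\rangle\ge|p-q|^2+2D_\lambda(p,q).$$
Two points in the same cell of level $j$ therefore satisfy
$$|p-q|\lesssim2^{-j},\qquad D_\lambda(p,q)\lesssim4^{-j}.\tag{B.1}$$
Distinct points of $G$ are at least $n^{-2}$ apart, so $j^*=O(\log n)$.

**The expansion.** Replacing $v\in V_Q$ by $p\in Q$ multiplies the volume of the simplex by $|w_{Q,v}(p)|$. By maximality, $|w_{Q,v}(p)|\le1$, and hence $|a_I|\le\pi(Q)$. Level $j$ has at most $K2^{jd}$ indices, and their coefficients satisfy $\sum|a_I|\le K$.

Define linear maps on signed measures by
$$A_j\delta_p=\sum_{v\in V_Q}w_{Q,v}(p)\,\delta_v,$$
where $Q$ is the cell of level $j$ containing $p$. Set $A_{-1}=0$. The map $A_{j^*}$ is the identity. Also $A_{j-1}A_j=A_{j-1}$, because the cells are nested and barycentric coordinates are affine. Telescoping gives
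$$\pi=\sum_{j=0}^{j^*}(\mathrm{Id}-A_{j-1})A_j\pi=\sum_Ia_I\psi_I,\qquad\psi_I:=\delta_v-A_{j-1}\delta_v.$$
The decoded measure is $\hat\pi=\sum_Ih_j\nu_I\psi_I$.

**The rounding error.** Let $\bar\pi=\mathbb E\pi$. Given $\pi$, the variance of $h_j\nu_I$ is at most $\min\{h_j^2,h_j|a_I|\}$. Its average over $\pi$ is at most $\sigma_I^2:=\min\{h_j^2,h_j\bar\pi(Q)\}$. By independence,
$$\mathbb E(\hat\pi(c)-\pi(c))^2\le\sum_I\sigma_I^2\,\psi_I(c)^2.\tag{B.2}$$
Let $S_j$ be the sum of $\sigma_I^2$ over level $j$. Then $S_j\le K\min\{2^{jd}h_j^2,h_j\}$. For $\kappa\in\{2,3\}$, this gives
$$\sum_jS_j2^{-\kappa j}\le\frac{K2^{-\kappa J}}n\Big[\sum_{j\le J}(9\cdot2^{d-\kappa})^{j-J}+\sum_{j>J}(3\cdot2^{-\kappa})^{j-J}\Big]\lesssim n^{-1-\kappa/d}.\tag{B.3}$$

**Lipschitz tasks.** At level $0$ we have $|\psi_I(c)|\le1$. At level $j\ge1$, the measure $\psi_I$ has total mass zero and total variation at most $K+1$, and it is supported in the parent cell $Q'$ of $Q$. So (B.1) gives $|\psi_I(c)|\lesssim2^{-j}$. Now (B.2) and (B.3) give the error bound with $\kappa=2$, for every reference.

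**Bayes tasks.** Let $\ell$ be any proper loss. Its restriction to $G$ lies in $\mathcal K$. For $j\ge1$, the measure $\psi_I$ annihilates linear functions. Since $H=L(\cdot,v)-D_\ell(\cdot,v)$ and $D_\ell(v,v)=0$,
$$|\psi_I(H)|=\Big|\sum_{u\in V_{Q'}}w_{Q',u}(v)\,D_\ell(u,v)\Big|\le B_I(\ell):=\sum_{u\in V_{Q'}}D_\ell(u,v).$$
By (A.1) and (B.1), $B_I(\ell)\lesssim2^{-j}$. Applying this to just one factor of the square gives $\psi_I(H)^2\lesssim2^{-j}B_I(\ell)$. The mean squared error is therefore $O(U_\lambda(\ell))$, where
$$U_\lambda(\ell):=S_0+\sum_{I:\ j\ge1}\sigma_I^2\,2^{-j}B_I(\ell).$$
This function is affine in $\ell$. At $\ell=\lambda$, (B.1) gives the stronger bound $B_I(\lambda)\lesssim4^{-j}$. Hence, by (B.3),
$$U_\lambda(\lambda)\lesssim\sum_jS_j8^{-j}\lesssim n^{-1-3/d}.\tag{B.4}$$

**Choosing the references.** We use projected online gradient ascent (Zinkevich, 2003). Consider a compact convex set of diameter at most $A$, and affine payoffs $U_1,\dots,U_T$ with gradient norms at most $A$. The algorithm chooses each point $\lambda_t$ deterministically from the earlier payoffs, and guarantees
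$$\frac1T\sum_tU_t(\ell)\le\frac1T\sum_tU_t(\lambda_t)+O(A^2/\sqrt T)$$
for every $\ell$ in the set. The payoff $U_t$ may depend on $\lambda_t$.

Apply this on $\mathcal K$ with $U_t=U_{\lambda_t}$. We can take $A=n^{O(1)}$, because $|G|$, the number of indices and all $h_j$ are at most $n^{O(1)}$. Some $T=n^{O(1)}$ then makes the last term at most $n^{-4}$. By (B.4),
$$\frac1T\sum_tU_{\lambda_t}(\ell)\lesssim n^{-1-3/d}\qquad\text{for all }\ell\in\mathcal K.$$
Drawing the reference uniformly from $\lambda_1,\dots,\lambda_T$ gives the error bound for all Bayes tasks.

**The check.** Fix $\pi$ and the reference. Since $\mathbb E|\nu_I|=|a_I|/h_j$, we have $\mathbb EW\le Kn\sum_{i\ge1}i3^{-i}\le Kn$. Step 4 thus accepts with probability at least $\frac12$, and conditioning on acceptance at most doubles each mean squared error.

**Counting the codes.** For $j\le J$, the integers of level $j$ have $\ell_1$ norm at most $Kn3^{J-j}+K2^{jd}$. By (A.2), they take at most $\exp O(2^{jd}(1+J-j))$ values. The product over $j\le J$ is $e^{O(n)}$.

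For the levels above $J$, put $y=2^{-d-1}$. The number of integer vectors with $W\le2Kn$ is at most
$$y^{-2Kn}\sum_\nu y^{W(\nu)}\le y^{-2Kn}\prod_{i\ge1}(1+4y^i)^{Kn2^{id}}\le y^{-2Kn}e^{4Kn}.$$
Including the choice of reference, there are $e^{O(n)}$ codes. ∎

## C Proof of the Lower Bounds

Identify the affine hull of $\Delta$ isometrically with $\mathbb R^d$, with the uniform distribution at the origin. Then $\Delta$ contains the ball of radius $1/K$ and lies in the unit ball. Let $\mathbf e$ be the first coordinate vector.

### C.1 The Instance

Let $n=q^d$ for an integer $q\ge1$. Let $h=\gamma_0/q$, where $\gamma_0=\gamma_0(K)>0$ satisfies $4\gamma_0\sqrt d+\sqrt{\gamma_0}\le1/K$. Let $x_1,\dots,x_n$ be the points of $4h\{0,\dots,q-1\}^d$, and put
$$\chi_j=\delta_{x_j}-\tfrac12\delta_{x_j-h\mathbf e}-\tfrac12\delta_{x_j+h\mathbf e}.$$
Each $\chi_j$ annihilates affine functions. For $s\in[-1,1]^n$, define the mixture
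$$\pi_s=\frac12\,\mathrm{Unif}(\text{vertices of }\Delta)+\frac1{2n}\sum_j\Big[\frac{1+s_j}2\,\delta_{x_j}+\frac{1-s_j}4\big(\delta_{x_j-h\mathbf e}+\delta_{x_j+h\mathbf e}\big)\Big].$$
Then $\pi_s=\pi_0+\frac1{4n}\sum_js_j\chi_j$, so all these mixtures have the same mean $\mu$.

An input is a pair $(s,p)$ with $s$ uniform and $p\sim\pi_s$. Set $f^*(s,p)=p$, $f\equiv\mu$ and $z=s$. This instance is calibrated. We pass to $z=f(x)$ at the end of the proof. For any task,
$$\mathrm{RL}=\mathbb E[\mathrm{RL}]-\langle a,s\rangle,\qquad a_j:=\frac{\chi_j(c)}{4n}.$$
Put $r=\sqrt{h^\kappa/n}\asymp n^{-(d+\kappa)/(2d)}$.

**Lemma C.1 (Tasks That Detect Every Direction).** For each kind of task, there is a distribution on tasks of that kind such that:

1. always $\mathrm{RL}\ge0$ and $|a|\lesssim r$;
2. $\mathbb E\langle a,u\rangle^2\gtrsim r^2|u|^2/n$ for every $u\in\mathbb R^n$.

We prove the lower bounds from this lemma, and then prove the lemma.

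### C.2 Proof of the Lower Bounds in Theorem 4.2

**Choosing the menu.** Let the rows of an $n\times n$ matrix $A$ be independent copies of $a$. Expanding the determinant and using Lemma C.1(2),
$$\mathbb E(\det A)^2=n!\,\det\mathbb E[aa^\top]\ge n!\,(\gamma r^2/n)^n\ge(\gamma r^2/e)^n.$$
Fix $n$ tasks with $|\det A|^{1/n}\gtrsim r$. The vector of their reducible losses is uniform on a set of volume $2^n|\det A|$.

Let $b$ be any partition with $m$ bins, possibly randomized, and put $\rho=m^{-1/n}$. By Lemma A.2, one of the $n$ tasks satisfies
$$\mathbb E\operatorname{Var}(\mathrm{RL}\mid b)\gtrsim r^2\rho^2.\tag{C.1}$$

**From variance to regret.** Fix that task and take $\beta=1$. The regret at penalty $\alpha$ is
$$\Gamma(\alpha)=\mathbb E(\mathrm{RL}-\alpha)_+-\mathbb E\big(\mathbb E[\mathrm{RL}\mid b]-\alpha\big)_+ .$$
This expression vanishes for $\alpha\le0$, since $\mathrm{RL}\ge0$. Integrating,
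$$\int_{\mathbb R}\Gamma(\alpha)\,d\alpha=\tfrac12\,\mathbb E\operatorname{Var}(\mathrm{RL}\mid b).\tag{C.2}$$

Let $Y=\mathrm{RL}-\mathbb E[\mathrm{RL}]$. Independence of the $s_j$ gives $\mathbb EY^4\le3|a|^4\lesssim r^4$. Because $\mathrm{RL}$ and $\mathbb E[\mathrm{RL}\mid b]$ have equal means, $\Gamma(\alpha)$ is at most both $\mathbb E(\mathrm{RL}-\alpha)_+$ and $\mathbb E(\alpha-\mathrm{RL})_+$. For every $R>0$ it follows that
$$\int_{|\alpha-\mathbb E[\mathrm{RL}]|>R}\Gamma(\alpha)\,d\alpha\le\tfrac12\,\mathbb E(|Y|-R)_+^2\le\frac{\mathbb EY^4}{2R^2}\lesssim\frac{r^4}{R^2}.$$
Take $R=Cr/\rho$ with $C$ large. By (C.1), this tail is at most half of (C.2). The remaining interval has length $2R$, so some $\alpha\ge0$ satisfies
$$\Gamma(\alpha)\gtrsim r^2\rho^2/R\gtrsim r\,m^{-3/n}.$$

**Choosing $n$.** Suppose the regret is at most $5\epsilon$ throughout the menu. Since $r/\epsilon\asymp(N/n)^{(d+\kappa)/(2d)}$, the last display gives a constant $\gamma\le1$ such that
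$$\ln m\ge\frac n6\ln\frac{\gamma N}n\qquad\text{whenever }n\le\gamma N.$$
Let $n$ be the largest $d$-th power not exceeding $\min\{k,\gamma N/2\}$. It exists when $\epsilon\le\epsilon_0$, and $n\asymp\min\{k,N\}$. Therefore
$$\ln m\gtrsim n\ln(1+N/n)\gtrsim k\ln(1+N/k).$$

**Making the signal a prediction.** Fix a Borel injection $\iota:[-1,1]^n\to\Delta$. Replace $\pi_s$ by $(1-\epsilon)\pi_s+\epsilon\delta_{\iota(s)}$, and let $f$ be the mean of this mixture. Now $f$ is calibrated and determines $s$, so we may take $z=f(x)$.

Both $\mathrm{WL}$ and $\mathrm{OL}$ change by at most $2\epsilon$. A partition with regret at most $\epsilon$ on the new instance therefore has regret at most $5\epsilon$ on the original one, and the bound above applies. ∎

### C.3 Proof of Lemma C.1

**Bayes tasks.** Draw a uniform unit vector $\theta\in\mathbb R^d$ and an independent uniform $\zeta\in[-1,1]$. Consider two actions with expected losses $\frac12$ and $\frac12-\frac14(\langle\theta,p\rangle-\zeta)$. Both are affine in $p$, with values in $[0,1]$ on $\Delta$. Taking the better action at the reported distribution defines a proper loss with
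$$H(p)=\tfrac12-\tfrac14(\langle\theta,p\rangle-\zeta)_+ .$$

Concavity gives $\mathrm{RL}\ge0$. We have $|\chi_j(H)|\le h$, and $\chi_j(H)=0$ unless $|\langle\theta,x_j\rangle-\zeta|\le h$. Some coordinate of $\theta$ has magnitude at least $d^{-1/2}$, and each grid line in that direction contains $O(1)$ such points $x_j$. Hence $|a|^2\lesssim q^{d-1}h^2/n^2\asymp r^2$, which proves (1).

For (2), let $\chi=\sum_ju_j\chi_j$ and
$$F_\theta(\zeta)=\int(\langle\theta,p\rangle-\zeta)_+\,d\chi(p).$$
The function $F_\theta$ vanishes outside $[-1,1]$, because $\chi$ annihilates affine functions. Its distributional second derivative is the image of $\chi$ under $p\mapsto\langle\theta,p\rangle$. Its Fourier transform at $t$ is thus a constant multiple of $\hat\chi(t\theta)/t^2$. Plancherel's theorem and polar coordinates give
$$\mathbb EF_\theta(\zeta)^2\asymp\int_{\mathbb R^d}|\hat\chi(\xi)|^2\,|\xi|^{-d-3}\,d\xi .$$

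The measure $\chi$ is supported on $h\mathbb Z^d$, so $\hat\chi$ is periodic. On the period cube centered at the origin, $|\xi|\lesssim1/h$. By Parseval's identity, the integral of $|\hat\chi|^2$ over that cube is a constant multiple of
$$h^{-d}\sum_p\chi(\{p\})^2\ge h^{-d}|u|^2.$$
It follows that $\mathbb EF_\theta(\zeta)^2\gtrsim h^3|u|^2$. Since $\langle a,u\rangle=-F_\theta(\zeta)/(16n)$, this proves (2).

**Lipschitz tasks.** Use the Brier loss scaled to $[0,1]$, for which $D_\ell(p,p')=\frac12|p-p'|^2$. Draw a uniform subset $S\subseteq\{1,\dots,n\}$ and put
$$\phi(p)=\tfrac12\sum_{j\in S}(h-|p-x_j|)_+,\qquad g(p)=p+\sqrt{2\phi(p)}\,\mathbf e.$$
The choice of $\gamma_0$ ensures that $g(p)\in\Delta$. The summands of $\phi$ have disjoint supports, so the oracle's cost $c=H+\phi$ is $1$-Lipschitz in the $\ell_1$ norm.

Half the mass of $\pi_s$ is uniform on the vertices, so
$$\mathrm{RL}=\tfrac12\int|p-\mu|^2\,d\pi_s-\pi_s(\phi)\ge\tfrac18-\tfrac h2\ge0.$$
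Finally, $a_j=(h^2+h\,\mathbf 1[j\in S])/(8n)$. This gives $|a|^2\lesssim h^2/n$ and
$$\mathbb E\langle a,u\rangle^2\ge\operatorname{Var}\langle a,u\rangle=\frac{h^2|u|^2}{256n^2}.\qquad∎$$

## D Remaining Proofs

### D.1 Proof of Proposition 4.1

**Upper bounds.** Fix an integer $q\ge1$. For each of $\mathrm{WL},\mathrm{OL},\mathrm{RL}\in[0,1]$, choose $O(q)$ cut points, including $0$ and $1$, so that every open interval between consecutive cuts has length and probability at most $1/q$. The cuts define $O(q)$ lines in the $(\mathrm{WL},\mathrm{OL})$ plane. Take as bins the $O(q^2)$ vertices, edges and regions of this arrangement. In each bin, act optimally for one representative point.

The cost difference between two actions is, up to sign, one of the three quantities minus a threshold. Suppose the chosen action is strictly worse than the optimal one at $z$. Their cost difference is then positive at $z$ and nonpositive at the representative. Both values of the relevant quantity must lie in the open interval containing the threshold. For each quantity, this has probability at most $1/q$ and costs at most $1/q$. The regret is at most $3/q^2$.

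Without abstention only $\mathrm{RL}$ matters, and $O(q)$ bins give regret at most $1/q^2$.

**Lower bounds.** Use two of the labels and the loss $(y-p)^2$. Let the signal $z=(t,u)$ be uniform on $[\frac3{16},\frac14]\times[0,\frac1{16}]$. Let $f\in[\frac14,\frac12]$ solve $f(1-f)=t$, and let $\pi_z$ be uniform on $f\pm\sqrt u$. Then $\mathrm{WL}=t$ and $\mathrm{OL}=i:=t-u$.

For independent uniform $\alpha,\beta\in[0,1]$,
$$\mathbb E_{\alpha,\beta}\min\{t,i+\alpha,\beta\}=\int_0^t\big(1-(y-i)_+\big)(1-y)\,dy.$$
The negative Hessian of this function is the quadratic form
$$(1-t)(dt-di)^2+(1-t+i)\,dt^2+(t-i)\,di^2\ \ge\ \tfrac34(du^2+dt^2).$$
The regret averaged over penalties is therefore at least $\frac38\mathbb E|z-\mathbb E[z\mid b]|^2$, which is $\gtrsim1/m$ by Lemma A.2. Without abstention, (C.2) and Lemma A.2 give average regret $\frac12\mathbb E\operatorname{Var}(u\mid b)\gtrsim m^{-2}$. ∎

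### D.2 Proof of Proposition 5.1

(a) Use the coordinates of Appendix C, and let $f^*$ be constantly the origin. Since $d\ge2$, there are distinct unit vectors $\theta_1,\dots,\theta_{2m}$. Let $f(x)$ be uniform on the points $\theta_j/K$. Choose $\zeta\in[\frac1{2K},\frac1K)$ larger than $\langle\theta_i,\theta_j\rangle/K$ for all $i\ne j$.

Any partition with $m$ bins admits at least $m/2$ disjoint pairs of predictions that share a bin. Let $S$ contain one index from each pair. Consider a default action with expected loss $\frac12$, together with an action of expected loss $\frac12-\frac14(\langle\theta_j,p\rangle-\zeta)$ for each $j\in S$. Taking the best action at the reported distribution defines a proper loss.

The oracle takes the default action. The prediction $\theta_j/K$ leads to action $j$ if $j\in S$, and to the default otherwise. Thus $\mathrm{RL}=\zeta/4$ on $S$ and $\mathrm{RL}=0$ off $S$. With $\alpha=\zeta/8$ and $\beta=1$, a common decision loses at least $\zeta/8$ on one member of each pair. The regret is at least
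$$\frac m2\cdot\frac1{2m}\cdot\frac\zeta8\ge\frac1{64K}.$$

(b) Apply the construction of Appendix B.1 to the calibrated model $\mu_z$. Within a bin, the values of $\mu_z$ have $\ell_1$ diameter at most $\epsilon$. Predicting the centroid therefore costs
$$H(\mathbb E[\mu_z\mid b])\le\mathbb E[H(\mu_z)\mid b]+\epsilon.$$
The re-calibrated router thus has regret $O(\epsilon)$ against the best router that sees $z$ and predicts $\mu_z$. By properness, that benchmark costs no more than the best router that sees $z$ and predicts $f(x)$. Rescaling $\epsilon$ completes the proof. ∎
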